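# The Value of Nonlinear Filtering under Martingale-Constrained Wasserstein Ambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study state estimation in a linear system whose sensor is corrupted by a Wasserstein adversary subject to martingale constraints. The robust filter known for this model is optimal among linear filters. We ask how much a nonlinear filter can gain when the baseline is not Gaussian. We show that the adversary can hide each innovation for a random time without violating the martingale constraints. This gives a lower bound, computed by a scalar backward recursion, on the risk of every filter under every baseline. For any system driven by independent scalar shocks, the bound is exactly the infimum of the minimax risk over the shock laws, at every horizon and radius. Two sharp comparisons follow, up to an explicit factor that tends to one when the budget dominates the sensor noise. For a scalar state, nonlinear filters gain at most a factor of 2. For a directly observed state of dimension two or more, the largest gain over a horizon $T$ is $(1+o(1))T/\log T$. Under direct observation, both gaps disappear if the martingale constraints are removed.

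## 1 INTRODUCTION

Distributionally robust filters protect a state estimate against errors in the noise model. Lotidis et al. (2023) give the adversary one Wasserstein budget for the whole horizon and require its perturbations to be martingale differences. Their baseline need not be Gaussian, but their estimator, MaDRE, is optimized over linear filters. They observe that this restriction is harmless for a Gaussian baseline. It is natural to ask what it costs for the other baselines that the model admits.

Exact optimality results for related problems rest on Gaussian or elliptical baselines. Nguyen et al. (2021) treat static estimation, Kargin et al. (2024) treat filtering over a full Wasserstein ball, and Acciaio et al. (2026) treat filtering under adapted Wasserstein ambiguity. Nylöf et al. (2026) obtain a counterpart for control. For a general signal and a single observation, Akyol et al. (2015) and Ernst et al. (2021) study least favorable *independent* noise, which depends on the whole law of the signal. Comparisons of linear and nonlinear minimax risks under Gaussian noise are classical (Donoho et al., 1990). To our knowledge, none of these works bounds the gap in the martingale model.

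The difficulty is that the worst-case perturbation of Lotidis et al. (2023) is linear in the baseline noise, so a nonlinear filter may be able to undo it. We instead use a perturbation that withholds information. It removes a shock from the observations, and restores it at a random time with an overshoot that keeps the conditional mean correct. The overshoot is an inverse probability weight (Horvitz and Thompson, 1952). Viewing a rescaled erasure as centered noise is also familiar in networked control (Elia, 2005). Our matching estimator uses the advantage of nonlinear methods on sparse nonnegative signals, an idea found in Donoho et al. (1992).

Our results are the following.

1. We give an explicit lower bound for all filters that depends only on second moments (Theorem 1).
2. For independent scalar shocks, this bound is the exact infimum of the minimax risk over the shock laws, for every system and every sensor noise law (Theorem 2).
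3. Linear filters are within a sharp factor of 2 of minimax for scalar and conformal systems (Theorem 3).
4. Under direct observation in any dimension $m\ge2$, the sharp factor is $(1+o(1))T/\log T$ (Theorem 4).

The last two statements include the sensor noise factor $\omega$ of (3).

**Paper Organization.** Section 2 sets up the model. Section 3 constructs the adversary and the matching estimator. Section 4 compares linear and nonlinear filters. Longer proofs are in Appendix A.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{L^2}$ for the root mean square of a random variable, and $x_+=\max\{x,0\}$. Logarithms are natural.

## 2 PRELIMINARIES

### 2.1 Linear Dynamics and Robust Estimation

Let $X_0=0$ and, for $n=1,\dots,T$,
$$X_n=D_nX_{n-1}+\eta_n\in\mathbb R^m,\qquad \tilde Y_n=B_nX_n+\varepsilon_n+\Delta_n\in\mathbb R^d. \tag{1}$$
A *baseline* $\mathbb P_0$ is a law under which the $2T$ vectors $\eta_n,\varepsilon_n$ are independent, centered and square integrable. Singular covariances are allowed (see Remark 3).

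Put $\mathcal F_n=\sigma(\eta_t,\varepsilon_t,\Delta_t:t\le n)$. For $\delta>0$, the ambiguity set $\mathcal D_\delta$ of Lotidis et al. (2023) consists of the laws $\pi$ of $(\eta,\varepsilon,\Delta)$ such that
$$(\eta,\varepsilon)\sim\mathbb P_0,\qquad \sum_n\mathbb E\|\Delta_n\|^2\le\delta,\qquad \mathbb E[(\eta_n,\varepsilon_n,\Delta_n)\mid\mathcal F_{n-1}]=0.$$
The risk of a filter is $f(\phi,\pi)=\sum_n\mathbb E_\pi\|X_n-\phi_n(\tilde Y_1,\dots,\tilde Y_n)\|^2$. We compare
$$\mathrm{OPT}(\delta)=\inf_{\phi\text{ linear}}\sup_{\pi\in\mathcal D_\delta}f(\phi,\pi),\qquad \mathrm{NL}(\delta)=\inf_{\phi\text{ Borel}}\sup_{\pi\in\mathcal D_\delta}f(\phi,\pi). \tag{2}$$
The first quantity is the risk of MaDRE. Finally, set
$$\omega=\Big(1+\sqrt{\textstyle\sum_n\mathbb E\|\varepsilon_n\|^2/\delta}\Big)^2. \tag{3}$$
Minkowski's inequality gives $\sum_n\mathbb E\|\varepsilon_n+\Delta_n\|^2\le\omega\delta$ on $\mathcal D_\delta$.

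### 2.2 Shocks and the Delay Value

**Definition 1** (Shocks). A *shock decomposition* is a family of independent, centered, square integrable vectors $u_1,\dots,u_H$, independent of $\varepsilon$, with arrival times $t_h$ such that $\eta_n=\sum_{h:t_h=n}u_h$. The shocks are *scalar* if $u_h=w_hg_h$, where each $w_h$ is real with variance one, and the fixed vectors $g_h$ sharing an arrival time are linearly independent.

Every baseline has the trivial decomposition $u_n=\eta_n$. Scalar shocks describe the usual model in which $\eta_n$ is a loading matrix times a vector with independent coordinates.

Let $\psi_{n,i}=D_n\cdots D_{i+1}$, with $\psi_{i,i}=I_m$. For $n\ge t_h$, the energies of shock $h$ in the state and in the sensor are
$$a_n^h=\mathbb E\|\psi_{n,t_h}u_h\|^2,\qquad b_n^h=\mathbb E\|B_n\psi_{n,t_h}u_h\|^2.$$

**Definition 2** (Delay value). For $\lambda\ge0$, let
$$U_T^h=a_T^h,\qquad U_{n-1}^h=a_{n-1}^h+\Big(\sqrt{U_n^h}-\sqrt{\lambda b_n^h}\Big)_+^2\quad(t_h<n\le T). \tag{4}$$
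The *delay value* is
$$L(\delta)=\inf_{\lambda\ge0}\Big\{\lambda\delta+\sum_{h=1}^H\big(U_{t_h}^h-\lambda b_{t_h}^h\big)_+\Big\}. \tag{5}$$

Since $\omega\ge1$, formula (5) gives $L(\omega\delta)\le\omega L(\delta)$.

## 3 MINIMAX RISK OVER ALL FILTERS

### 3.1 Finding an Adversary for Every Baseline

The adversary draws release times $\tau_h\in\{t_h,\dots,T+1\}$, independently of each other and of the shocks and sensor noise. Write $s_n^h=\mathbb P(\tau_h>n)$. A *schedule* is a choice
$$s_{t_h}^h\in[0,1],\qquad s_n^h=(1-p_n^h)s_{n-1}^h,\quad p_n^h\in(0,1]\quad(n>t_h).$$
Its payoff and cost are
$$A(s)=\sum_h\sum_{n\ge t_h}a_n^hs_n^h,\qquad C(s)=\sum_h\Big(b_{t_h}^hs_{t_h}^h+\sum_{n>t_h}b_n^h\frac{s_n^h}{p_n^h}\Big).$$
The next lemma is proved in the appendix.

**Lemma 1.** *The infimum in (5) is attained, and $L(\delta)=\sup\{A(s):C(s)\le\delta\}$.*

**Theorem 1.** *For every baseline, shock decomposition and $\delta>0$,*
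$$\mathrm{NL}(\delta)\ \ge\ \sup_{\pi\in\mathcal D_\delta}\inf_{\phi\text{ Borel}}f(\phi,\pi)\ \ge\ L(\delta).$$

*Proof.* Fix a schedule with $C(s)\le\delta$. Define $\mu_{t_h}^h=\mathbf 1\{\tau_h=t_h\}$ and, for $n>t_h$,
$$\mu_n^h=\begin{cases}0,&n<\tau_h,\\ 1/p_n^h,&n=\tau_h,\\ 1,&n>\tau_h.\end{cases} \tag{6}$$
Take
$$\Delta_n=\sum_{h:t_h\le n}(\mu_n^h-1)B_n\psi_{n,t_h}u_h,\qquad\text{so that}\qquad \tilde Y_n=\varepsilon_n+\sum_{h:t_h\le n}\mu_n^hB_n\psi_{n,t_h}u_h.$$

*Martingale constraints.* Let $\mathcal G_n\supseteq\mathcal F_n$ be generated by $\varepsilon_1,\dots,\varepsilon_n$ and the pairs $(u_h,\min\{\tau_h,n+1\})$ with $t_h\le n$. If $t_h<n$, then $u_h$ is $\mathcal G_{n-1}$-measurable and $\mathbb E[\mu_n^h\mid\mathcal G_{n-1}]=1$. The summands of $\Delta_n$ with $t_h=n$ are centered and independent of $\mathcal G_{n-1}$, as are $\eta_n$ and $\varepsilon_n$. The tower property gives the constraints.

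*Cost.* The summands of $\Delta_n$ are independent and centered. Moreover, $\mathbb E(\mu_n^h-1)^2$ equals $s_n^h$ for $n=t_h$, and equals $s_{n-1}^h(1-p_n^h)/p_n^h=s_n^h/p_n^h$ afterwards. The total cost is therefore $C(s)$.

*Error.* At time $n$, give the estimator $\varepsilon$, all release times, and all shocks with $\tau_h\le n$. These determine $\tilde Y_1,\dots,\tilde Y_n$. Conditionally on them, the other shocks are independent and keep their laws. Every estimate of $X_n$ thus has mean-squared error at least $\sum_{h:t_h\le n}a_n^hs_n^h$. Sum over $n$ and apply Lemma 1. ■

**Remark 1.** This adversary uses no future information, and its schedule depends only on second moments. A shock can be erased outright when it arrives, because it is then conditionally centered. Afterwards it belongs to the past, and the possible overshoot in (6) is what makes further hiding admissible. ♦

### 3.2 Finding a Matching Estimator

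We now show that, for suitable shock laws, no martingale adversary does appreciably better than a random delay.

**Theorem 2.** *Fix the matrices $D_n,B_n$, the loadings $g_h$ and arrival times of scalar shocks, the law of $\varepsilon$, and $\delta>0$. Then*
$$\inf\mathrm{NL}(\delta)=L(\delta),$$
*where the infimum is over the laws of independent centered variables $w_1,\dots,w_H$ of variance one. It is approached by two-point laws and Lipschitz filters.*

We first build an estimator for one nonnegative shock. Put $x_n^h=\psi_{n,t_h}g_h$ and $y_n^h=B_nx_n^h$, both zero for $n<t_h$. Fix a minimizer $\lambda$ in (5). Define
$$k_n^h=\min\Big\{1,\sqrt{\lambda b_n^h/U_n^h}\Big\},\qquad \ell_n^h(z)=\langle y_n^h,z_n\rangle/b_n^h$$
for $z=(z_1,\dots,z_T)$. Both are set to zero when $b_n^h=0$. Otherwise $U_n^h\ge a_n^h>0$, so they are well defined. Omitting indices,
$$Uk^2\le\lambda b,\qquad U(1-k)^2=(\sqrt U-\sqrt{\lambda b})_+^2,\qquad U(1-k^2)=(U-\lambda b)_+. \tag{7}$$
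The estimator takes a positive part at the arrival time and is linear afterwards:
$$r_{t_h}^h(z)=k_{t_h}^h\big(\ell_{t_h}^h(z)\big)_+,\qquad r_n^h(z)=(1-k_n^h)r_{n-1}^h(z)+k_n^h\ell_n^h(z). \tag{8}$$

**Lemma 2.** *Let $\xi\ge0$ be square integrable and $\mathcal F_{t_h}$-measurable, and let $M$ be a square integrable $(\mathcal F_n)$-martingale difference sequence. Then $e_n=\xi-r_n^h(\xi y^h+M)$ satisfies*
$$\sum_{n\ge t_h}a_n^h\,\mathbb Ee_n^2\le\big(U_{t_h}^h-\lambda b_{t_h}^h\big)_+\mathbb E\xi^2+\lambda\sum_n\mathbb E\|M_n\|^2.$$

*Proof.* Drop the index $h$. For $\xi\ge0$, $k\in[0,1]$ and real $\nu$,
$$\big(\xi-k(\xi+\nu)_+\big)^2\le(1-k^2)\xi^2+k^2\nu^2.$$
Indeed, if $\xi+\nu\le0$, then $\nu^2\ge\xi^2$. Otherwise the right side exceeds the left by $2k(1-k)\xi(\xi+\nu)$. Taking $\nu=\ell_t(M)$ and using (7) gives
$$U_t\,\mathbb Ee_t^2\le(U_t-\lambda b_t)_+\mathbb E\xi^2+\lambda\mathbb E\|M_t\|^2.$$
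For $n>t$, the two terms in $e_n=(1-k_n)e_{n-1}-k_n\ell_n(M)$ are orthogonal. By (4) and (7),
$$U_n\,\mathbb Ee_n^2\le(U_{n-1}-a_{n-1})\mathbb Ee_{n-1}^2+\lambda\mathbb E\|M_n\|^2.$$
Sum these inequalities and use $U_T=a_T$. ■

To treat all shocks at once, we give them widely separated sizes. For $\rho\ge2$, let $J_h=\rho^{3h}$. Take independent $\xi_h\in\{0,J_h\}$ with $\mathbb P(\xi_h=J_h)=\theta_h$, where $\theta_h\le1/2$ solves $\theta_h(1-\theta_h)J_h^2=1$. Set $w_h=\xi_h-\mathbb E\xi_h$.

> **Algorithm 1: Nonlinear filter for separated shocks**
>
> **for** $n=1,\dots,T$ **do**
> 1. Set $Z_n=\tilde Y_n+\sum_h(\mathbb E\xi_h)y_n^h$.
> 2. For $t_h\le n$, update $r_n^h(Z)$ by (8).
> 3. Set $\hat\xi_n^h=\Pi_h\big(r_n^h(Z)-J_h/\rho\big)$, where $\Pi_h$ projects onto $[0,J_h]$.
> 4. Output $\sum_{h:t_h\le n}(\hat\xi_n^h-\mathbb E\xi_h)x_n^h$.

*Sketch of Proof of Theorem 2.* We split $\Delta$ by magnitude into martingale difference sequences whose energies sum to at most $\delta$. In the estimate of shock $h$, the threshold removes smaller scales and the projection makes larger scales negligible. Lemma 2 then charges each shock only for the noise at its own scale, so the budget is counted once. Appendix A.2 gives the complete argument. ■

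## 4 PERFORMANCE OF LINEAR FILTERS

### 4.1 Scalar and Conformal Systems

Call (1) *conformal* if $D_n^\top D_n=\alpha_nI_m$ and $B_n^\top B_n=\beta_nI_m$ for some $\alpha_n,\beta_n\ge0$. This covers every system with a scalar state, and directly observed random walks in every dimension.

Put $q_n=\mathbb E\|\eta_n\|^2$. For any shock decomposition, (4) gives $U_n^h=a_n^h\Lambda_n$, where
$$\Lambda_T=1,\qquad \Lambda_{n-1}=1+\alpha_n\big(\sqrt{\Lambda_n}-\sqrt{\lambda\beta_n}\big)_+^2.$$
Consequently,
$$L(\delta)=\min_{\lambda\ge0}\Big\{\lambda\delta+\sum_nq_n(\Lambda_n-\lambda\beta_n)_+\Big\}. \tag{9}$$
By Theorems 1 and 2, this is the infimum of $\mathrm{NL}(\delta)$ over all innovation laws with the given covariances. For a random walk, the appendix shows that i.i.d. innovations suffice.

**Proposition 1.** *Let $m=d=1$, $D_n=B_n=1$ and $\varepsilon=0$. The infimum of $\mathrm{NL}(\delta)$ over i.i.d. innovations of variance one is $L(\delta)$, and it is approached by Lipschitz filters.*

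**Theorem 3.** *For every conformal system, baseline, horizon and $\delta>0$,*
$$\mathrm{OPT}(\delta)\le2\omega\,\mathrm{NL}(\delta).$$
*The constant 2 cannot be lowered, even for scalar random walks with i.i.d. innovations.*

*Proof.* Let $\lambda$ attain (9) at radius $\omega\delta$. With $k_n=\min\{1,\sqrt{\lambda\beta_n/\Lambda_n}\}$, consider
$$\hat X_0=0,\qquad \hat X_n=(1-k_n)D_n\hat X_{n-1}+\frac{k_n}{\beta_n}B_n^\top\tilde Y_n, \tag{10}$$
where the last term is zero if $\beta_n=0$. The error $e_n=X_n-\hat X_n$ satisfies
$$e_n=(1-k_n)D_ne_{n-1}+\Big[(1-k_n)\eta_n-\frac{k_n}{\beta_n}B_n^\top(\varepsilon_n+\Delta_n)\Big].$$
The bracket is a martingale difference. Applying $\|x-y\|^2\le2\|x\|^2+2\|y\|^2$ to it gives
$$\Lambda_n\mathbb E\|e_n\|^2\le(\Lambda_{n-1}-1)\mathbb E\|e_{n-1}\|^2+2\Lambda_n(1-k_n)^2q_n+2\lambda\mathbb E\|\varepsilon_n+\Delta_n\|^2. \tag{11}$$
Now $\Lambda_n(1-k_n)^2\le\Lambda_n(1-k_n^2)=(\Lambda_n-\lambda\beta_n)_+$. Summing (11) and applying Theorem 1,
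$$\mathrm{OPT}(\delta)\le2L(\omega\delta)\le2\omega L(\delta)\le2\omega\,\mathrm{NL}(\delta).$$

For sharpness, take the random walk of Proposition 1 and $\delta=c^2T$ with $c>1$. Choose $\lambda=1/(2c)$. The recursion for $\Lambda_n$ is monotone and has the fixed point $(1+\lambda)^2/(4\lambda)\ge1$, which therefore bounds every $\Lambda_n$. Hence $L(\delta)\le T(c+1/2)$.

Against linear filters, use the admissible perturbation $\Delta_1=-\eta_1$ and $\Delta_n=-c\eta_n$ for $n\ge2$. Let $P_n$ be the least linear mean-squared error at time $n$. Then $P_1=1$, and projection on the new observation gives
$$P_n=P_{n-1}+1-\frac{(P_{n-1}+1-c)^2}{P_{n-1}+(c-1)^2}=\frac{c^2P_{n-1}}{P_{n-1}+(c-1)^2}.$$
Thus $1/P_n=c^{-2}+(1-1/c)^2/P_{n-1}$ and $P_n\to2c-1$, whatever the innovation law. By Proposition 1, the supremum of $\mathrm{OPT}/\mathrm{NL}$ over i.i.d. laws has lower limit at least $(2c-1)/(c+1/2)$ as $T\to\infty$. Let $c\to\infty$. ■

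The factor 2 comes entirely from the adversary's ability to correlate $\Delta_n$ with the current innovation.

**Corollary 1.** *Consider a conformal system with $\varepsilon=0$, and impose the further constraint $\mathbb E[\Delta_n\mid\mathcal F_{n-1},\eta_n]=0$. For every baseline, the minimax risk over all Borel filters is*
$$\min_{\lambda\ge0}\Big\{\lambda\delta+\sum_nq_n\big(\sqrt{\Lambda_n}-\sqrt{\lambda\beta_n}\big)_+^2\Big\},$$
*and the linear filter (10) with a minimizing $\lambda$ attains it.*

*Proof.* The two terms in the bracket are now orthogonal, so (11) holds without its factors of 2. This gives the upper bound.

For the lower bound, apply rule (6) at $n=t_h$ as well, with $s_{t_h-1}^h=1$. The resulting perturbation satisfies the further constraint. In the proofs of Theorem 1 and Lemma 1, the arrival step then has the same form as the later steps. This replaces $(U-\lambda b)_+$ in (5) by $(\sqrt U-\sqrt{\lambda b})_+^2$. ■

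### 4.2 Directly Observed Systems

Now let $B_n=I_m$ and allow arbitrary dynamics. Put $V=\sum_n\mathbb E\|X_n\|^2$. Let $\Gamma(m,T)$ be the supremum of $\mathrm{OPT}(\delta)/(\omega\,\mathrm{NL}(\delta))$ over all dynamics, all baselines with $V>0$, and all $\delta>0$. The proof of Theorem 3 shows that $\Gamma(1,T)\to2$.

**Theorem 4.** *For $T\ge2$, let $p_T\in(0,1)$ solve $p=(1-p)^{T-1}$. Then $\Gamma(m,T)\le1/p_T$ for every $m$. Moreover, uniformly in $m\ge2$,*
$$\Gamma(m,T)=(1+o(1))\frac{T}{\log T}\qquad(T\to\infty).$$

*Sketch of Proof.* Geometric release times with parameter $p_T$ give the upper bound. For the lower bound, we use two uncorrelated but dependent coordinates. The first becomes visible only at time $T$, where the adversary can concentrate its budget. The second is visible throughout, so martingale noise on it can be averaged away. Only a nonlinear filter can use the second coordinate to recover the first. See Appendix A.4 for the complete proof. ■

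The sharp constant uses extreme laws and dynamics. The order of growth does not, as we also prove in the appendix.

**Proposition 2.** *There are directly observed planar systems with $\varepsilon=0$, a constant matrix $D_n$ of operator norm 2, and two independent uniform signs as their only shocks, for which $\mathrm{OPT}/\mathrm{NL}\ge(1-o(1))T/(76\log T)$ at a suitable radius.*

### 4.3 Discussion

**Remark 2.** Under direct observation, the martingale constraints cause the gap. Suppose they are removed. The adversary can then set $\Delta=-X$ on an independent event of probability $\min\{1,\delta/V\}$, and $\Delta=0$ otherwise. Every filter has risk at least $\min\{\delta,V\}$. The better of the linear filters $\tilde Y_n$ and $0$ has risk at most $\min\{\omega\delta,V\}$. The analogue of $\Gamma(m,T)$ is therefore 1. ♦

**Remark 3.** The sharp constants persist under the full-rank assumption of Lotidis et al. (2023). Add small independent centered vectors to all innovations and sensor noises in our examples, treating the former as new scalar shocks where the innovation covariance is singular. Our lower bounds on linear risk remain valid, since each addition contributes a nonnegative term. At fixed $\lambda$, the new shocks contribute vanishingly to (5). Small sensor noise changes the root risk of a fixed Lipschitz filter by a uniformly small amount, and $\omega\to1$. ♦

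**Remark 4.** Some assumption on the sensor is necessary. Take $T=1$, $B_1=(1,1)$, $\varepsilon=0$ and $\eta_1=(w_1,w_2)$. Then $\mathrm{OPT}(\delta)\ge1$ and $L(\delta)\le\delta$, so Theorem 2 makes the ratio unbounded. Some dependence on the sensor noise is also necessary. If $B_n=I_m$, then $L(\delta)\le\delta$, whereas full-rank noises keep $\mathrm{OPT}(\delta)$ away from zero. ♦

## 5 CONCLUDING REMARKS

A martingale adversary can delay information under every baseline. For independent scalar shocks, this is all that it can guarantee uniformly over their laws. The resulting formula determines how much MaDRE can lose by being linear: a factor of 2 for scalar states, and asymptotically $T/\log T$ for directly observed vector states. For non-conformal systems with arbitrary dependence among the coordinates of an innovation, Theorem 1 still applies, but we have not determined the exact infimum.

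## A MISSING PROOFS

### A.1 Proof of Lemma 1

Apart from $s_{t_h}^h\in[0,1]$, a schedule only requires each pair $(u,v)=(s_{n-1}^h,s_n^h)$ to lie in the convex cone $\{0\le v<u\}\cup\{(0,0)\}$. On this cone,
$$\frac{s_n^h}{p_n^h}=\frac{u^2}{u-v}-u,$$
with value zero at the origin. This function is convex. Thus the schedules form a convex set, $C$ is convex, and $A$ is linear.

Since $s=0$ costs nothing, $G(x)=\sup\{A(s):C(s)\le x\}$ is finite, nondecreasing and concave on $[0,\infty)$. For every $\lambda\ge0$,
$$G(\delta)\le\lambda\delta+\sup_s\{A(s)-\lambda C(s)\}.$$
Equality holds when $\lambda$ is a supergradient of $G$ at $\delta>0$, because then $A(s)\le G(C(s))\le G(\delta)+\lambda(C(s)-\delta)$.

The supremum separates over shocks, so we drop $h$. For $U,c\ge0$,
$$\sup_{0<p\le1}(1-p)(U-c/p)=(\sqrt U-\sqrt c)_+^2.$$
Backward induction shows that, given $s_n$, the supremum of $a_ns_n+\sum_{j>n}(a_js_j-\lambda b_js_j/p_j)$ is $s_nU_n$. At the arrival time $t$, it remains to maximize $s_t(U_t-\lambda b_t)$ over $[0,1]$. This gives $(U_t-\lambda b_t)_+$, and so $G(\delta)=L(\delta)$. ■

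### A.2 Proof of Theorem 2

By Theorem 1, it suffices to show that Algorithm 1 has worst-case risk at most $L(\delta)+o(1)$ as $\rho\to\infty$. Fix $\pi\in\mathcal D_\delta$. Below, $K$ denotes constants independent of $\rho$ and $\pi$, and all $o(1)$ terms are uniform in $\pi$.

We have
$$Z=\sum_h\xi_hy^h+\varepsilon+\Delta,\qquad \mathbb E\xi_h\le2/J_h,\qquad \mathbb E\xi_h^2=1+o(1),\qquad \mathbb E\|Z\|^2\le K.$$
Linear independence of the loadings makes $\xi_h$ measurable with respect to $\mathcal F_{t_h}$. Each map $r_n^h$ is Lipschitz, vanishes at zero, and does not depend on $\rho$.

**Splitting the perturbation.** Partition $[0,\infty)$ into $I_0=[0,\rho]$, the intervals $I_j=(\rho^{3j-2},\rho^{3j+1}]$ for $1\le j<H$, and $I_H=(\rho^{3H-2},\infty)$. Define the martingale differences
$$M_n^j=\Delta_n\mathbf 1\{\|\Delta_n\|\in I_j\}-\mathbb E\big[\Delta_n\mathbf 1\{\|\Delta_n\|\in I_j\}\mid\mathcal F_{n-1}\big].$$
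The martingale constraint gives $\sum_{j=0}^HM^j=\Delta$. Conditional centering does not increase second moments, so
$$\sum_j\sum_n\mathbb E\|M_n^j\|^2\le\delta. \tag{A.1}$$
Also, $\|M_n^j\|\le2\rho^{3j+1}$ for $j<H$, and $\mathbb E\|M_n^j\|\le2\delta\rho^{2-3j}$ for $j\ge1$.

**Isolating one shock.** Fix $h$ and $n\ge t_h$. Let $\varepsilon_t'=\varepsilon_t\mathbf 1\{\|\varepsilon_t\|>\rho\}$. Write $Z=Z^h+Z^-+Z^++\varepsilon'$, where
$$Z^h=\xi_hy^h+M^h,\qquad Z^+=\sum_{j>h}(\xi_jy^j+M^j),\qquad Z^-=\varepsilon-\varepsilon'+M^0+\sum_{1\le j<h}(\xi_jy^j+M^j).$$
The preceding bounds give
$$\|Z^-\|\le KJ_h/\rho^2,\qquad \mathbb E\|Z^+\|\le K/(\rho J_h),\qquad \mathbb E\|\varepsilon'\|^2=o(1).$$
Put $\zeta=\Pi_h\big(r_n^h(Z^h+Z^-)-J_h/\rho\big)$. Since $\Pi_h$ is 1-Lipschitz with range $[0,J_h]$,
$$|\hat\xi_n^h-\zeta|\le\min\{J_h,K\|Z^+\|\}+K\|\varepsilon'\|.$$
The first term has second moment at most $KJ_h\mathbb E\|Z^+\|\le K/\rho$. Hence $\|\hat\xi_n^h-\zeta\|_{L^2}=o(1)$.

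For large $\rho$, adding $Z^-$ changes $r_n^h$ by at most $J_h/\rho$. Thus $\zeta=\Pi_h(r_n^h(Z^h)-\sigma)$ for a random $\sigma\in[0,2J_h/\rho]$. Let $e_n^h=\xi_h-r_n^h(Z^h)$. If $\xi_h=0$, then $0\le\zeta\le|e_n^h|$. If $\xi_h=J_h$, then $|\xi_h-\zeta|\le|e_n^h|+2J_h/\rho$. In both cases,
$$|\xi_h-\zeta|\le|e_n^h|+2\xi_h/\rho.$$
Since $\|e_n^h\|_{L^2}\le K$, we conclude that
$$\mathbb E(\xi_h-\hat\xi_n^h)^2\le\mathbb E(e_n^h)^2+o(1). \tag{A.2}$$

**Cross terms.** Let $h<j$ with $t_h,t_j\le n$. The inequality $(v-\sigma)_+\le v^2/\sigma$, valid for $\sigma>0$, gives $\mathbb E\hat\xi_n^j\le K\rho/J_j$. As $|\xi_h-\hat\xi_n^h|\le J_h$,
$$\mathbb E\big|(\xi_h-\hat\xi_n^h)(\xi_j-\hat\xi_n^j)\big|\le J_h\big(\mathbb E\xi_j+\mathbb E\hat\xi_n^j\big)\le K\rho J_h/J_j\le K/\rho^2. \tag{A.3}$$

**Conclusion.** The filtering error at time $n$ is $\sum_{h:t_h\le n}(\xi_h-\hat\xi_n^h)x_n^h$. By (A.2) and (A.3), followed by Lemma 2 and (A.1),
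$$f(\phi,\pi)\le\sum_h\sum_{n\ge t_h}a_n^h\mathbb E(e_n^h)^2+o(1)\le\sum_h\big(U_{t_h}^h-\lambda b_{t_h}^h\big)_++\lambda\delta+o(1).$$
The right side is $L(\delta)+o(1)$. ■

### A.3 Proof of Proposition 1

Take i.i.d. $\xi_n\in\{0,J\}$ of variance one, with $\mathbb P(\xi_n=J)\le1/2$. Let $\eta_n=\xi_n-\mathbb E\xi_1$ and $S_n=\xi_1+\dots+\xi_n$. We let $J\to\infty$ with $T$ fixed. Choose a minimizer $\lambda$ in (9), put $k_n=\min\{1,\sqrt{\lambda/\Lambda_n}\}$, and set
$$r_0=0,\qquad r_n=\big((1-k_n)r_{n-1}+k_n(\tilde Y_n+n\mathbb E\xi_1)\big)_+.$$
The filter outputs $r_n-n\mathbb E\xi_1$. Its error is $e_n=\min\{z_n,S_n\}$, where
$$z_n=(1-k_n)(e_{n-1}+\xi_n)-k_n\Delta_n.$$
These variables are bounded in $L^2$, uniformly in $J$ and $\pi$. We claim that
$$e_n^2\le z_n^2-2(1-k_n)\xi_n(z_n-\xi_n)\mathbf 1\{S_{n-1}=0\}.$$
Since $S_n\ge0$, we always have $e_n^2\le z_n^2$. This proves the claim unless $S_{n-1}=0$ and $z_n>\xi_n$. In that case $e_n=\xi_n$, and $z_n^2-\xi_n^2\ge2\xi_n(z_n-\xi_n)$ proves it.

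Independence gives $\|\xi_n\mathbf 1\{S_{n-1}>0\}\|_{L^2}=o(1)$. By Cauchy–Schwarz, removing the indicator in the claim changes the expectation by $o(1)$. The martingale constraints give $\mathbb E[e_{n-1}\Delta_n]=0$ and $\mathbb E[e_{n-1}\xi_n]=\mathbb Ee_{n-1}\,\mathbb E\xi_1=o(1)$. On expanding, the terms in $\mathbb E[\xi_n\Delta_n]$ cancel, leaving
$$\mathbb Ee_n^2\le(1-k_n)^2\mathbb Ee_{n-1}^2+(1-k_n^2)+k_n^2\mathbb E\Delta_n^2+o(1).$$
Multiplying by $\Lambda_n$ and summing bounds the risk by $L(\delta)+o(1)$, uniformly in $\pi$. Theorem 1 gives the reverse inequality. ■

### A.4 Proof of Theorem 4

**Upper bound.** The filters $\tilde Y_n$ and $0$ show that $\mathrm{OPT}(\delta)\le\omega\min\{\delta,V\}$. Use the trivial shock decomposition and the schedule
$$s_n^h=\sigma(1-p_T)^{n-t_h},\qquad\sigma\in[0,1].$$
Since $a_n^h=b_n^h$, we have $C(s)\le A(s)/p_T$. The payoff is linear in $\sigma$, and at $\sigma=1$ it is at least $(1-p_T)^{T-1}V=p_TV$. We can therefore choose $\sigma$ so that $A(s)=p_T\min\{\delta,V\}$, and then $C(s)\le\delta$. Lemma 1 and Theorem 1 give $\Gamma(m,T)\le1/p_T$.

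The function $p-(1-p)^{T-1}$ is increasing. At $p=c\log T/T$ and for large $T$, it is negative if $0<c<1$ and positive if $c>1$. Hence $p_T\sim\log T/T$.

**Lower bound.** It suffices to treat $m=2$, since we can pad with zero coordinates. For large $T$, set
$$\lambda=\frac{\log T}{T-2},\qquad\delta=(\log T)^{-1/2},\qquad v_n=\lambda(1-\lambda)^{T-n-1}. \tag{A.4}$$
Then $(1-\lambda)^{T-2}\le1/T=o(\lambda\delta)$. Let $\varepsilon=0$ and $D_n=\operatorname{diag}(\kappa,(1-\lambda)^{-1/2})$. Use two scalar shocks $w_\pm$, both arriving at time 1, with $g_\pm=(\pm\kappa^{1-T},\sqrt{v_1})$. Thus
$$X_n=(\kappa^{n-T}\chi,\ \sqrt{v_n}\,\zeta),\qquad\chi=w_+-w_-,\quad\zeta=w_++w_-.$$

For both shocks, $a_n=b_n=v_n+\kappa^{2(n-T)}$. As $\kappa\to\infty$, this tends to $v_n$ for $n<T$, and it equals $1+v_T=v_T/\lambda$ at $n=T$. For these limiting energies, backward induction gives $U_n\le v_n/\lambda$, because
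$$U_{n-1}\le v_{n-1}+v_n(1-\lambda)^2/\lambda=v_{n-1}/\lambda.$$
The recursion (4) is continuous in the energies, so
$$\limsup_{\kappa\to\infty}L(\delta)\le\lambda\delta+2(1-\lambda)^{T-2}.$$

Against linear filters, add independent centered noise of variance $\sigma_n^2$ to the first coordinate. The variable $\zeta$ is uncorrelated with $\chi$ and with this noise, so it does not improve the linear estimate of $\chi$. Counting only the first coordinate at time $T$,
$$\mathrm{OPT}(\delta)\ge\Big(\frac1{\operatorname{Var}\chi}+\sum_n\frac{\kappa^{2(n-T)}}{\sigma_n^2}\Big)^{-1}\qquad\text{whenever }\sum_n\sigma_n^2\le\delta. \tag{A.5}$$
This holds for all shock laws. Choose $\sigma_n^2=\delta/\kappa$ for $n<T$ and $\sigma_T^2=\delta(1-T/\kappa)$. The bound tends to $2\delta/(2+\delta)$ as $\kappa\to\infty$.

Apply Theorem 2 for each fixed $\kappa$, and then let $\kappa\to\infty$. This gives
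$$\Gamma(2,T)\ge\frac{2\delta/(2+\delta)}{\lambda\delta+2(1-\lambda)^{T-2}}=(1-o(1))\frac T{\log T}.\qquad■$$

### A.5 Proof of Proposition 2

Keep (A.4) and the dynamics above, with $\kappa=2$ and $T$ large enough that $\lambda\le1/2$. For independent uniform signs $w_1,w_2$, take
$$X_n=(2^{n-T}\chi,\ \sqrt{v_n}\,\zeta),\qquad\chi=2w_1-w_2,\quad\zeta=w_1+2w_2.$$
The variables $\chi$ and $\zeta$ are uncorrelated, each with variance 5. Using $\sigma_n^2=\delta2^{n-T-1}$ in (A.5) gives $\mathrm{OPT}(\delta)\ge(1/5+4/\delta)^{-1}$.

The values $\zeta=-3,-1,1,3$ correspond to $\chi=-1,3,-3,1$. Hence $\chi=\Phi(\zeta)$ for a 3-Lipschitz function $\Phi$ on $\mathbb R$. Writing $\tilde Y_n^{(2)}$ for the second coordinate of the observation, define
$$\hat\zeta_1=0,\qquad\hat\zeta_n=(1-\lambda)\hat\zeta_{n-1}+\lambda\tilde Y_n^{(2)}/\sqrt{v_n},$$
and output $(2^{n-T}\Phi(\hat\zeta_n),\sqrt{v_n}\hat\zeta_n)$. For $E_n=\mathbb E(\zeta-\hat\zeta_n)^2$, martingale orthogonality gives
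$$\frac{v_n}\lambda E_n\le(1-\lambda)\frac{v_{n-1}}\lambda E_{n-1}+\lambda\mathbb E\|\Delta_n\|^2.$$
Summation yields, for every $n$,
$$\frac{v_n}\lambda E_n+\sum_{j<n}v_jE_j\le R:=5(1-\lambda)^{T-2}+\lambda\delta.$$
The second coordinate therefore contributes at most $R$ to the risk. Also $E_n\le2^{T-n}R$, so the first contributes at most $9\sum_n4^{n-T}E_n\le18R$. Thus $\mathrm{NL}(\delta)\le19R=(19+o(1))\lambda\delta$, while $\mathrm{OPT}(\delta)\ge(1-o(1))\delta/4$. ■
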